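# Finding Attribute Groupings from a Monotonic Reward Takes Θ(m log m / log log log m) Deterministic Evaluations in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The ASTRID method of Henelius, Puolamäki and Ukkonen groups $m$ attributes into $k$ clusters using only the values of a reward defined on partitions. It makes $O(m^2)$ evaluations and is exact if the reward is monotonic, i.e., if breaking additional true clusters always lowers the reward. We determine how far this bound can be improved by deterministic algorithms that are given $k$. In the worst case over $k$, the optimal number of evaluations of a monotonic reward is $\Theta(m\log m/\log\log\log m)$. More precisely, it is
$$\Theta\left(\frac{m\log m}{\log\log\left(\frac mk\log m\right)}\right)$$
for $\sqrt m\le k\le m/2$, and the upper bound holds for every $k$. The worst case is attained when all clusters are pairs. The bounds are asymptotic and count evaluations, not running time.

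## 1 Introduction

In some clustering tasks one can score a whole partition but cannot measure the distance between two items. An example is the search for attributes that a classifier uses jointly. Henelius et al. [1] score a partition by shuffling its groups independently within each class, retraining the classifier and measuring its accuracy. Every score is expensive, so the number of evaluations is the natural measure of cost.

Their algorithm is exact under a weak assumption, *monotonicity*. If the true clusters left unbroken by one partition form a proper subset of those left unbroken by another, then the first partition has the lower reward. In this paper we ask how many evaluations this assumption requires.

**Running Example.** Let the true clusters be $\{1,2\}$, $\{3,4,5\}$ and $\{6\}$, and consider partitions that isolate some attributes and keep the rest together. Isolating 1 and 3 must score lower than isolating 1 and 2. Isolating 1 and 2 may score higher or lower than isolating 1 alone, because the same cluster is broken. Hence a drop in the reward does not show that anything new was broken, and the reward does not tell how many clusters are broken.

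The triple logarithm in our answer has the following intuitive source. An algorithm can vary the state of $j$ clusters at once and learn about $\log j$ bits per evaluation. To interpret the values, it must first spend exponentially many evaluations in $j$ on these same clusters. Since $j$ pairs contain only $O(j\log m)$ bits, this pays off only up to $j\approx\log\log m$. Our lower bound shows that no deterministic strategy does better.

### 1.1 Contributions

For monotonic rewards and deterministic algorithms that are given $k$:

- We prove a worst-case lower bound of $\Omega(m\log m/\log\log\log m)$ evaluations. It allows adaptive queries to arbitrary partitions and arbitrary use of their real values (Sec. 3).
- We give an algorithm attaining this bound, with no assumption on cluster sizes (Secs. 4 and 5).
- We obtain matching bounds for each $k$ between $\sqrt m$ and $m/2$ (Theorem 1).

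## 2 Related Work

The problem and the $O(m^2)$ bound come from [1], and the algorithm is applied further in [2]. We know of no published improvement or superlinear lower bound.

Hidden partitions have also been studied with more informative oracles. Chakrabarty and Liao learn a partition deterministically with $O(m)$ queries that count the clusters met by a set [3]. They also find the components of a hypergraph with $O(m)$ expected cut queries [4]. Our lower bound shows that the linear bound of [3] does not survive when counts are replaced by a monotonic reward. Cohen-Addad et al. [5] allow only comparisons, but of a linear objective. In generalised group testing [6], the probability of a positive outcome is a monotone function of the number of defectives in the test.

We use several known ideas. Lemma 2 is a quantitative form of McShane's extension argument [7]. Inequality (2) has the form of Finner's inequality [8], and tail bounds follow from it as for read-$k$ families [9]. Revealing exceptional coordinates to keep the others well behaved is familiar from lifting theorems [10]. Finding representatives first and then locating the other elements is the standard approach described in [3]. Lemma 12 combines random coin weighing [11] with the chain argument used for two-part Sperner theorems [12]. The only external theorem we need is that the subsets of a $b$-element set can be partitioned into $\binom b{\lfloor b/2\rfloor}$ chains [13].

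## 3 Hiding a Grouping

We first state the problem and the main result, and then construct an adversary that proves the lower bound.

### 3.1 Preliminaries

Logarithms are to base 2, and $m$ is sufficiently large. Let $\mathcal S_0$ be a partition of $[m]$ into $k$ clusters. For a partition $\mathcal S$, let $F(\mathcal S)$ be the set of clusters of $\mathcal S_0$ that are *unbroken*, i.e., contained in a part of $\mathcal S$.

**Definition 1** ([1]). A real-valued reward $T$ on the partitions of $[m]$ is *monotonic* for $\mathcal S_0$ if $F(\mathcal S)\subsetneq F(\mathcal S')$ implies $T(\mathcal S)<T(\mathcal S')$.

Every other partition of size $k$ breaks a cluster, so $\mathcal S_0$ is the unique best partition of that size.

**Problem 1.** Given $m$, $k$ and query access to a reward that is monotonic for an unknown $\mathcal S_0$ of size $k$, find $\mathcal S_0$.

Let $Q(m,k)$ be the smallest worst-case number of evaluations of a deterministic algorithm for Problem 1. Put $w=(m/k)\log m$.

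**Theorem 1.** *For every $k$ we have $Q(m,k)=O(m\log m/\log\log w)$. For $\sqrt m\le k\le m/2$ we have $Q(m,k)=\Omega(m\log m/\log\log w)$. In particular,*
$$\max_k Q(m,k)=\Theta\left(\frac{m\log m}{\log\log\log m}\right).$$

In the rest of this section $\sqrt m\le k\le m/2$. Write $n=m-k$ as a sum of integers $n_1,\dots,n_k$ that are as equal as possible. A *candidate* is a partition $x=(x_1,\dots,x_k)$ of $[m]$ with $i\in x_i$ and $|x_i|=n_i+1$. The cluster $x_i$ has $\binom n{n_i}\le m^{m/k}$ possible values.

We may assume that no query is repeated, and we need only answer the first $q=\lceil m\log m\rceil$ queries. For a candidate $x$, let $u_{t,i}=1$ if query $t$ leaves $x_i$ unbroken, and $u_{t,i}=0$ otherwise. This bit depends on $x$ only through $x_i$. Let $|u_t|=\sum_iu_{t,i}$, and let $d(s,t)$ be the Hamming distance between $u_s$ and $u_t$.

### 3.2 Admissible Answers

Put $\omega(d)=(1+\sqrt d)/4$. Denote the answer to query $t$ by $a_t$, and let $\varepsilon_t=a_t-|u_t|$. A candidate *fits* the answers if
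$$|\varepsilon_s-\varepsilon_t|\le\omega(d(s,t))\quad\text{for all }s,t.\tag{1}$$

**Lemma 2.** *Suppose that $x$ fits the first $t-1\ge1$ answers. The values of $a_t$ for which it still fits form an interval $I(x)$ of length at least $(1+\sqrt{d_*})/8$, where $d_*=\min_{s<t}d(s,t)$.*

*Proof.* Write $d_s=d(s,t)$. The smallest upper bound on $\varepsilon_t$ exceeds the largest lower bound by
$$\min_{s,s'}\big(\varepsilon_s-\varepsilon_{s'}+\omega(d_s)+\omega(d_{s'})\big)\ \ge\ \min_{s,s'}\big(\omega(d_s)+\omega(d_{s'})-\omega(d_s+d_{s'})\big).$$
The function $\sqrt\alpha+\sqrt\beta-\sqrt{\alpha+\beta}$ is nondecreasing in both arguments. The right side is therefore at least $(1+(2-\sqrt2)\sqrt{d_*})/4$. ∎

If $x$ fits the answers, Lemma 2 extends them, one partition at a time, to a reward satisfying (1) everywhere. Since $\omega(d)<d$ for $d\ge1$, this reward is monotonic for $x$. Hence a correct algorithm cannot stop while two candidates fit.

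### 3.3 Measuring the Remaining Uncertainty

The adversary maintains a set $V$ of candidates that fit, with potential
$$\Phi(V)=\max_\mu\sum_{x\in V}\sqrt{\mu(x)}.$$
Here $\mu=\mu_1\times\dots\times\mu_k$, and $\mu_i$ ranges over distributions on the possible values of $x_i$. A sample from $\mu$ need not be a partition, but its bits $u_{t,i}$ are still defined.

A single candidate has potential 1. For the initial set of all candidates, uniform $\mu_i$ and the bound $n_i\le2n/k$ give
$$\Phi\ge\frac{n!}{n^{n/2}\prod_i\sqrt{n_i!}}\ge\left(\frac k{2e^2}\right)^{n/2}.$$
Thus initially $\log\Phi\ge(m\log m)/10$.

From now on $\mu$ is a maximiser for the current $V$, and $\nu(x)=\sqrt{\mu(x)}/\Phi(V)$ is the associated distribution on $V$. For every $V'\subseteq V$ we have $\Phi(V')\ge\nu(V')\Phi(V)$.

**Lemma 3.** *For positive functions $g_i$,*
$$\mathbb E_\nu\prod_i\sqrt{g_i(x_i)}\le\prod_i\sqrt{\mathbb E_\mu g_i}.\tag{2}$$
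*Moreover, let $Z=\sum_i\zeta_i(x_i)$ with $\zeta_i\in\{-1,0,1\}$, and let $B=\sum_i\mathbb E_\mu|\zeta_i|$. For $0\le\theta\le1$ and $y\ge0$, each of the events $\pm(Z-\mathbb E_\mu Z)\ge y$ has $\nu$-probability at most $\exp((\theta^2B-\theta y)/2)$.*

*Proof.* Replacing each $\mu_i$ by $g_i\mu_i/\mathbb E_\mu g_i$ cannot increase $\sum_V\sqrt\mu$, which is (2). For the tail bounds take $g_i=e^{\pm\theta\zeta_i}\le1\pm\theta\zeta_i+\theta^2|\zeta_i|$ and apply Markov's inequality. ∎

### 3.4 Pinning Clusters

The adversary gives away a cluster when many similar queries disagree about it. Set
$$R=\lceil64\ln m\rceil,\qquad K=\lceil3600Rq/k\rceil,\qquad D_0=200\ln(KR)=O(\log w).$$
An index $i$ is *mixed* for $x$ if some set of queries with pairwise distances at most $12R$ contains $K$ queries with $u_{s,i}=0$ and $K$ queries with $u_{s,i}=1$. A mixed index stays mixed as further queries arrive.

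**Lemma 4.** *Every candidate has at most $k/100$ mixed indices.*

*Proof.* Sample each query independently with probability $1/K$. Join sampled queries at distance at most $12R$, and take a spanning forest of this graph. The expected total Hamming length of the forest is at most $12Rq/K$.

If $i$ is mixed, then with probability at least $(1-1/e)^2>1/3$ two adjacent sampled queries differ at $i$. Some edge on the forest path between them then also differs at $i$. So there are at most $36Rq/K\le k/100$ mixed indices. ∎

On receiving a query, the adversary repeats the following while the event "some unpinned index is mixed" has $\nu$-probability above $1/100$. It chooses an unpinned $i$ and a value $\xi$ with
$$\nu(i\text{ is mixed and }x_i=\xi)\ge\frac1{100k\,m^{m/k}}\ge m^{-2m/k}.$$
It restricts $V$ to this event, declares $i$ *pinned*, and recomputes $\mu$ and $\nu$.

All surviving candidates agree on the pinned clusters and have these indices mixed. By Lemma 4, all pinning together lowers $\log\Phi$ by at most $(m\log m)/50$.

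### 3.5 Answering a Query

The first answer is 0. Consider query $t\ge2$, after pinning. For $s<t$ put $D_s=\mathbb E_\mu d(s,t)$. Let $D=\min_sD_s$, attained at $s_0$, and let $N=\{s<t:D_s\le R\}$. Lemma 3 with $\theta=1/4$ and $\theta=1$ gives
$$\nu\big(d(s,t)\le D_s/2\big)\le e^{-D_s/32},\qquad\nu\big(d(s,t)\ge2D_s+y\big)\le e^{-y/2}.\tag{3}$$

Call $x\in V$ *typical* if all of the following hold.

1. No unpinned index is mixed.
2. We have $d(s,t)\le3R$ for $s\in N$, and $d(s,t)>D/2$ for all other $s<t$.
3. We have $d(s_0,t)\le2D+8$, and $|u_t|-|u_{s_0}|$ is within $9\sqrt{1+D}$ of its $\mu$-expectation.

These conditions fail with probability at most $1/100$, $qe^{-R/32}$ and $3e^{-4}$, respectively. For the last part of condition 3 we used Lemma 3 with $\theta=1/\sqrt{1+D}$. Typical candidates therefore have $\nu$-mass at least $0.9$.

By condition 3 and $\omega(2D+8)\le\sqrt{1+D}$, the intervals $I(x)$ of all typical candidates lie in one window of length $20\sqrt{1+D}$. Let $E$ be a set of typical candidates on which $d_*\ge d_0$. By Lemma 2 and averaging over the window, some answer lies in $I(x)$ for a subset of $E$ of mass at least
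$$\nu(E)\,\frac{1+\sqrt{d_0}}{160\sqrt{1+D}}.\tag{4}$$
The adversary gives this answer and replaces $V$ by this subset.

It remains to choose $E$. Say that $s$ *collides* with $t$ if $d(s,t)\le D/20$. There are three cases.

- If $D\le D_0$, take all typical candidates. Then (4) is $\Omega(1/\sqrt{D_0})$.
- If $D>D_0$ and the $\nu$-probability that some $s$ collides is at most $1/2$, take the typical candidates without a collision. Then (4) is $\Omega(1)$.
- Otherwise the step is *critical*, and we take the set $E$ of the next lemma. Then (4) is $\Omega(1/\sqrt R)$.

At a critical step, let $z_i$ be the majority of the bits $u_{s,i}$ over $s\in N$, with ties resolved to 0. This is again a function of $x_i$. Let $C_t$ consist of those $s\in N$ for which $u_s$ and $u_t$ differ in at most $D/20$ pinned indices. The set $C_t$ is the same for all $x\in V$.

**Lemma 5.** *At a critical step, $D\le R$ and $|C_t|\ge0.4(KR)^6$. Furthermore, let $E$ be the set of typical candidates for which $u_t$ and $z$ differ in at most $D/20+1$ unpinned indices. Then $\nu(E)\ge1/3$.*

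*Proof.* Typical candidates with a collision have mass at least $0.4$. For these candidates, every colliding $s$ belongs to $N$ and hence to $C_t$. In particular $D\le R$. By (3), each $s$ collides with probability at most $e^{-D/32}\le(KR)^{-6}$, which gives the bound on $|C_t|$.

For $s\in N$, let $y_{s,i}$ indicate that $u_{s,i}=u_{t,i}\ne z_i$ and that fewer than $K$ members of $N$ disagree with $z_i$. Put $\sigma_s=\sum_i\mathbb E_\mu y_{s,i}$. If $u_{t,i}\ne z_i$, then $t$ disagrees at $i$ with at least half of $N$. Therefore
$$\sum_{s\in N}\sigma_s\le K\sum_i\mu(u_{t,i}\ne z_i)\le\frac{2K}{|N|}\sum_{s\in N}D_s\le2KR.$$

Let $A_s$ be the event that $s$ collides and $\sum_iy_{s,i}\ge2$. If $\sigma_s=0$, then $\nu(A_s)=0$. Otherwise apply (2) to
$$g_i=(1+1/\sigma_s)^{y_{s,i}}\exp\big(-\mathbf 1[u_{s,i}\ne u_{t,i}]\big).$$
The two indicators cannot both equal 1, so $\prod_i\mathbb E_\mu g_i\le\exp(1-(1-1/e)D_s)$. On $A_s$ we have $\prod_i\sqrt{g_i}\ge e^{-D/40}/\sigma_s$. Hence $\nu(A_s)\le2\sigma_se^{-D/4}$, and the union of all $A_s$ has mass at most $4KRe^{-D/4}=o(1)$.

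Now take a typical candidate outside this union with a colliding $s$. The set $N$ has diameter at most $6R$ and no unpinned index is mixed. So at each unpinned index, fewer than $K$ members of $N$ disagree with $z$. At an unpinned index where $u_t$ differs from $z$, we thus have either $u_{s,i}\ne u_{t,i}$ or $y_{s,i}=1$. There are at most $D/20+1$ such indices, so $\nu(E)\ge0.4-o(1)$. ∎

### 3.6 Counting the Critical Steps

Lemma 5 says that a critical step needs many earlier queries. We next show that these queries cannot be reused often.

**Lemma 6.** *There are at most $q/R^2$ critical steps.*

*Proof.* Fix a query $s$ and an integer $\Delta\le R$. Let $t_1<\dots<t_p$ be the critical steps with $\lceil D\rceil=\Delta$ and $s\in C_t$. Denote the objects at step $t_l$ by $N_l$, $z^l$ and $E_l$, and the set of pinned indices by $P_l$. Note that $E_1\supseteq E_2\supseteq\cdots$. Put $\eta=\Delta/20+1$.

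Let $l\le l'$ and $x\in E_{l'}$. Both $N_l$ and $N_{l'}$ lie within distance $6R$ of $s$, and each has at least $2K$ members. An index where their majorities differ is therefore mixed. Thus
$$z^l\text{ and }z^{l'}\text{ agree outside }P_{l'}.\tag{5}$$

Let $l<p$. By (3) and $\nu(E_{l+1})\ge1/3$, some $x\in E_{l+1}$ has $d(t_l,t_{l+1})>(\Delta-1)/2$. For this candidate:

- $u_{t_l}$ and $u_{t_{l+1}}$ differ in at most $2\eta$ indices outside $P_{l+1}$, by Lemma 5 and (5);
- $u_s$ and $u_{t_{l+1}}$ differ in at most $\eta$ indices of $P_{l+1}$;
- $u_s$ and $u_{t_l}$ differ in at most $\eta$ indices of $P_l$.

Hence $u_s$ and $u_{t_l}$ differ in more than $(\Delta-1)/2-4\eta>\eta$ indices of $P_{l+1}\setminus P_l$.

These indices are pinned, so the same holds for a fixed candidate $x^*$ that survives to the end. For $x^*$, the vectors $u_{t_l}$ and $z^l$ differ in at most $\eta$ indices outside $P_l$. Therefore $u_s$ differs from $z^l$, and by (5) from $z^1$, at some index of $P_{l+1}\setminus P_l$. This gives $p-1$ distinct indices.

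At each of them, $s$ disagrees with at least half of $N_1$, all of whose members are within distance $6R$ of $s$. So $p-1\le12R$. Summing over $\Delta$, each query lies in at most $13R^2$ of the sets $C_t$. By Lemma 5 there are at most $13R^2q/(0.4(KR)^6)\le q/R^2$ critical steps. ∎

*Proof of the lower bound in Theorem 1.* The critical steps together lower $\log\Phi$ by $O(q\log R/R^2)=o(m)$. Every other answer lowers it by $O(\log D_0)=O(\log\log w)$. After $t\le q$ queries,
$$\log\Phi\ge\left(\tfrac1{10}-\tfrac1{50}\right)m\log m-o(m)-O(t\log\log w).$$
While this is positive, at least two candidates fit. Hence $t=\Omega(m\log m/\log\log w)$ queries are needed. ∎

## 4 Finding Representatives

We turn to the upper bound, where we may assume $k<m$. This section finds one attribute from each cluster of size at least two. The main obstacle is that singleton clusters can never be broken and their number is unknown.

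### 4.1 Comparing Rewards

Call a cluster *proper* if it has at least two attributes, and let $r$ be the unknown number of proper clusters. The $k-r$ attributes in singleton clusters are *idle*.

Let $h(X)$ be the set of proper clusters meeting $X$. We say that $X$ *covers* $G$ if $h(G)\subseteq h(X)$, and that $X$ *spans* if $|h(X)|=r$. An attribute $y\in Y$ is *redundant* if $h(Y-y)=h(Y)$. A union of clusters is *closed*.

Let $f(X)$ be the reward for isolating every attribute of $X$ and keeping the rest together. Let $\operatorname{cut}(L)$ be the reward of $\{L,[m]\setminus L\}$. Empty parts are omitted.

**Lemma 7.**

1. *If $X$ covers $G$ but not $G'$, then $f(X\cup G)>f(X\cup G')$.*
2. *If $y\in Y$ is redundant and $y'\in Y$ is not, then $f(Y-y)<f(Y-y')$.*
3. *If $L$ is closed and $L'$ is not, then $\operatorname{cut}(L)>\operatorname{cut}(L')$.*
4. *Given $X$ and a nonempty $G$, we can select with $O(\log m)$ evaluations an attribute of $G$ that is not covered by $X$ if any such attribute exists.*

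*Proof.* Parts 1–3 are instances of Definition 1. For part 4, repeatedly halve $G$ and keep the half $G'$ with the smaller value of $f(X\cup G')$. ∎

**Lemma 8.** *Given $A\subseteq Y$ and an integer $\delta\ge1$ with $|A|\ge6\delta$, we can select $\delta$ attributes of $A$ with $O(|A|)$ evaluations so that the following holds. If $A$ contains all redundant attributes of $Y$ and $|Y|-|h(Y)|\ge6\delta$, then deleting the selected attributes preserves $h(Y)$.*

*Proof.* Take the $6\delta$ attributes $y\in A$ with the smallest $f(Y-y)$. Under the hypotheses they are all redundant. Arrange them in pairs. Starting from $X=\emptyset$, go through the pairs and add to $X$ the member with the smaller $f(X+y)$.

Suppose that $\beta$ of the $3\delta$ steps do not enlarge $h(X)$. In these steps the rejected member is covered as well, so $X$ covers at least $\beta$ attributes of $A\setminus X$. Also, each of the $3\delta-\beta$ clusters in $h(X)$ has at least two attributes in $Y$, and these lie in $A$. So $X$ covers at least $2(3\delta-\beta)-3\delta$ attributes of $A\setminus X$.

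One of these two counts is at least $\delta$. Select the $\delta$ attributes of $A\setminus X$ with the largest $f(X+y)$. By Lemma 7 they are covered by $X$. ∎

### 4.2 Narrowing Down the Number of Proper Clusters

Sort the attributes as $o_1,\dots,o_m$ by decreasing $\operatorname{cut}(\{y\})$, so that the idle ones come first. Let $O_t$ consist of the last $m-k+t$ attributes, or of all attributes if $t\ge k$. Then $O_r$ is the set of non-idle attributes. For $t\le r$, the set $O_t$ omits $r-t$ of them, and so
$$|h(O_t)|\ge r-(r-t)/2=(r+t)/2.\tag{6}$$

**Lemma 9.** *With $O(m\log m/\log\log m)$ evaluations we can find an integer $\ell\le r$ and a spanning set $Y$ with $|Y|-\ell<20$.*

*Proof.* Put $g=\lceil(\log m)^{1/3}\rceil$. We maintain $\ell\le r$ and a spanning set $Y$, starting from $\ell=0$ and $Y=[m]$. We also maintain a partition of $O_\ell$ into *bundles*, each inside a cluster. An attribute enters as a bundle of its own. While $\Delta=|Y|-\ell\ge20$, we run the following round with $\delta=\lceil\Delta/g\rceil$.

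*Smaller sets.* The set $Y$ has at most $2(|Y|-r)\le2\Delta$ redundant attributes. They all lie in the set $A$ of the $\min(2\Delta,|Y|)$ attributes with the smallest $f(Y-y)$. Apply Lemma 8 repeatedly, deleting the selected attributes from both sets, until fewer than $\ell+6\delta$ attributes remain. This produces a chain of subsets, beginning with $Y$, at cost $O(m+g\Delta)$.

For $t\ge\ell$, let $Y(t)$ be the first set in the chain of size less than $t+6\delta$. If $r\le t$, the hypotheses of Lemma 8 held at all earlier steps, so $Y(t)$ spans.

*Tests.* Consider the at most $g+1$ values $t=\ell,\ell+\delta,\dots$ up to $\ell+\Delta$. For each, use Lemma 7(4) to select $v_t\in O_t$, not covered by $Y(t+\delta)$ if possible.

A *pool* is a family of disjoint sets, each inside a cluster. To test $t$ with a pool, sort its members $G$ by decreasing $f(G+v_t)$. For each prefix of this order, form $L$ by taking its union, adding $v_t$, and removing $Y(t+\delta)$. The test *passes* if $t+\delta\le k$, $v_t\notin Y(t+\delta)$, and some such $L$ satisfies
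$$\operatorname{cut}(L)\ge\operatorname{cut}(\{o_{k-t-\delta+1}\}).$$
The attribute on the right is idle exactly when $r<t+\delta$. The test has two properties.

**(a)** *If $t\le r$ and the test passes, then $r\ge t+\delta$.* Otherwise the set on the right is closed, and so $L$ is closed. Then $L$ contains the proper cluster of $v_t$ and avoids the spanning set $Y(t+\delta)$, which is impossible.

**(b)** *If $r\ge t+14\delta$ and the cluster of $v_t$ is a union of pool members, then the test passes.* By (6), $|h(O_t)|\ge t+7\delta>|Y(t+\delta)|$. Hence the cluster of $v_t$ avoids $Y(t+\delta)$. By Lemma 7(1), some prefix consists of this cluster and idle attributes. Its set $L$ is closed, whereas the set on the right is not.

*Pools.* The *full* pool consists of all single attributes. Let $X^*$ be the set of all $v_t$. The *small* pool consists of the single attributes of $O_{\ell+\Delta}\setminus O_\ell$ and the $\lceil m/g\rceil$ bundles $G$ with the largest $f(X^*\cup G)$, or all bundles if there are fewer.

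Test $t=\ell,\ell+\delta,\dots$ with the small pool until a test fails, say at $t_0$. Then test $t_0,t_0+\delta,\dots,t_0+13\delta$ with the full pool, stopping at the first failure. By (a), every tested value satisfies $t\le r\le\ell+\Delta$. The cost of the round so far is $O(m+g\Delta)$. There are two outcomes.

*A full test fails at $t$.* By (b), $t\le r<t+14\delta$. Replace $\ell$ by $t$ and $Y$ by $Y(t+14\delta)$. The new $\Delta$ is less than $20\lceil\Delta/g\rceil$. There are thus $O(\log m/\log g)$ rounds of this kind, and their values of $\Delta$ sum to $O(m)$.

*All fourteen full tests pass.* Then $r\ge t_0+14\delta$. By (b), the small pool missed part of the cluster of $v_{t_0}$. As $O_r\subseteq O_{\ell+\Delta}$, it missed a bundle covered by $X^*$. By Lemma 7(1), all $\lceil m/g\rceil$ bundles in the pool are then covered by $X^*$, so they lie in at most $g+1$ proper clusters.

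We merge these bundles until $g+1$ remain. For one merge, take one attribute from each of $g+2$ bundles. Find a redundant one, $y$, by Lemma 7(2). Among the others, the attribute $y'$ maximising $f(\{y,y'\})$ is in the same cluster, and we merge the bundles of $y$ and $y'$. A merge costs $O(g)$ evaluations, and there are fewer than $m$ merges overall. Each round of this kind makes at least $m/(2g)$ merges, so there are at most $2g$ such rounds.

The total cost is $O(m\log m/\log g+g^2m)$. ∎

**Corollary 10.** *With $O(m\log m/\log\log m)$ evaluations we can list at most 20 pairs $(U,Z)$ such that, in one of them, $U$ is the set of non-idle attributes and $Z$ consists of exactly one attribute from each proper cluster.*

*Proof.* For each guess $r'\in[\ell,|Y|]$ take $U=O_{r'}$. Obtain $Z$ from $Y$ by repeatedly deleting the attribute whose removal gives the smallest value of $f$, until $r'$ attributes remain. For $r'=r$, every deleted attribute is redundant by Lemma 7(2). ∎

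## 5 Assigning the Remaining Attributes

Assume that we have the correct pair $(U,Z)$. Denote the proper clusters by $B_1,\dots,B_r$ and their representatives by $\rho_1,\dots,\rho_r$.

### 5.1 Answering Many Questions Together

**Lemma 11.**

1. *For any $J\subseteq[r]$, we can find $\bigcup_{i\in J}B_i$ with $O(m)$ evaluations.*
2. *Any $N$ questions of the form "does $G\subseteq U$ meet $B_i$?" can be answered together with $O(N+m)$ evaluations.*

*Proof.* For part 1 let $Z_J=\{\rho_i:i\in J\}$, and sort $U$ by decreasing $f(Z_J+y)$. The desired union is a prefix. It is the only closed prefix $L$ with $L\cap Z=Z_J$, so it has the largest $\operatorname{cut}(L)$ among the prefixes satisfying this equation.

For part 2, we first match any set $I\subseteq U$ to its representatives with $O(r+|I|\log m)$ evaluations. Keep only the $|I|$ representatives $\rho$ with the largest $f(I+\rho)$, or all of them if there are fewer. These include every representative covered by $I$. Split $I$ into halves and recurse on each half with the kept representatives. When $|I|=1$, only the correct representative remains.

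For a question with nonempty $G$, Lemma 7(4) with $X=Z-\rho_i$ selects an attribute of $G$ that lies in $B_i$ if any does. Matching the selected attributes thus answers $N'$ questions with $O(r+N'\log m)$ evaluations.

Finally, sort all $N$ questions by $f((Z-\rho_i)\cup G)$. This set spans exactly when the answer is yes, so every yes has a smaller value than every no. Answer every $\lceil\log m\rceil$-th question by the preceding method. Then answer the questions in the one gap that remains undetermined. ∎

### 5.2 Testing Several Clusters at Once

Set
$$b=\lfloor(\log w)^{1/16}\rfloor,\quad j=b^2,\quad p=\lfloor\sqrt{\log m}\rfloor,\quad M=b^p,\quad n=\lceil m/k\rceil.$$
Since $\log m\le w\le m\log m$, we have $b\ge16$, $j\le(2\log m)^{1/8}$ and $4^j\le\sqrt w/2\le np$.

Consider $n\times j$ arrays $z=(z_{a,c})$ of nonempty subsets of $[M]$. An array is *light* if $\sum_{a,c}(|z_{a,c}|-1)\le nb$. Given sets $H_{a,c,t}\subseteq[M]$, define the *patterns*
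$$u_{a,t}(z)=\{c\in[j]:z_{a,c}\cap H_{a,c,t}\ne\emptyset\}.$$
Two pairs of sets $(u,u')$ and $(v,v')$ *cross* if $u\subsetneq v$ and $u'\supsetneq v'$.

**Lemma 12.** *There are sets $H_{a,c,t}$, with $t\in[\tau]$ and $\tau=O(jp)$, such that the following holds. If light arrays $z$ and $z'$ differ in more than $4nb$ entries, then two of the pairs $(u_{a,t}(z),u_{a,t}(z'))$ cross.*

*Proof.* Choose the sets independently and uniformly at random. Call an entry a *clash* if $z$ and $z'$ hold different singletons there. There are more than $2nb$ clashes, and rows with fewer than $b$ clashes account for fewer than $nb$ of them. So at least $n'=\lceil n/b\rceil$ rows have at least $b$ clashes each.

Restrict both arrays to $n'$ such rows. The entries of each restriction have total size at most $n'j+nb\le2n'j$. If the conclusion fails, the pairs of patterns in these rows all lie in some family $\mathcal A\subseteq2^{[j]}\times2^{[j]}$ with no two crossing members.

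There are at most $(eb)^{n'}$ choices of rows. There are at most $(2M)^{2n'j}$ choices for each restriction, as it can be written as a list of elements with the end of each entry marked. There are at most $2^{4^j}\le2^{np}$ families. Altogether this gives $b^{O(n'jp)}$ choices.

Fix one choice, a row $a$ and an index $t$. Condition on the sets $H_{a,c,t}$ outside $b$ clash columns. On these $b$ columns, the two patterns are independent and uniform. Partition the subsets of these columns into $W=\binom b{\lfloor b/2\rfloor}$ chains [13].

In a product of two chains with $\alpha$ and $\beta$ members, any two pairs with the same sum of positions cross. So at most $\alpha+\beta$ of its pairs yield members of $\mathcal A$. Summing over all products, the pair of patterns lies in $\mathcal A$ with probability at most
$$2W2^b/4^b\le2/\sqrt b\le b^{-1/4}.$$

These events are independent over $(a,t)$. The lemma thus fails with probability at most $b^{O(n'jp)}b^{-n'\tau/4}$, which is below 1 if $\tau$ is a sufficiently large multiple of $jp$. ∎

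### 5.3 The Algorithm

*Proof of the upper bound in Theorem 1.* If $r<j$, find each cluster by Lemma 11(1). Assume therefore that $j\le r\le k$.

Place the attributes of $U$ at distinct leaves of a complete $b$-ary tree whose depth $\lambda=O(\log m/\log b)$ is a multiple of $p$. Identify each node with the set of attributes below it. A pair $(i,G)$ is *live* if the node $G$ meets $B_i$. On each level, $B_i$ has at most $|B_i|$ live pairs. The live pairs are known at the root, and at the leaves they determine the clusters. We descend $p$ levels per stage, as follows.

**Step 1: large clusters.** If a cluster has more than $m/j$ live pairs on the current level, find it by Lemma 11(1) and drop its pairs permanently. This happens at most $j$ times in the whole run.

**Step 2: batches.** Divide the live pairs of each cluster into packets of $n$, padding with dummy pairs. A dummy pair for $B_i$ has a fictitious node containing only $\rho_i$. There are at most $m/n+r\le2k$ packets, and each cluster has at most $k/j+1\le2k/j$ of them.

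Distribute the $r$ clusters greedily into $j$ nonempty classes with at most $4k/j$ packets each. Find the union $U_c$ of each class $c$ by Lemma 11(1). Form at most $4k/j$ batches, each with one packet from every class, adding dummy packets as needed.

A batch is an $n\times j$ array of live pairs in which each column belongs to one cluster. Each node in it has $M$ descendants $p$ levels down. Let $z_{a,c}\subseteq[M]$ index the descendants at entry $(a,c)$ that meet the cluster of column $c$. We want to find $z$.

**Step 3: joint tests.** For each batch, row $a$ and $t\in[\tau]$, evaluate $f(X_{a,t})$, where $X_{a,t}$ consists of

- the representatives of the $r-j$ clusters outside the batch, and
- for each column $c$, the attributes of $U_c$ in the descendants at entry $(a,c)$ indexed by $H_{a,c,t}$.

Each $U_c$ contains only one cluster of the batch. Therefore $h(X_{a,t})$ consists of all proper clusters outside the batch and those of the columns in $u_{a,t}(z)$. The true array thus satisfies
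$$u_{a,t}(z)\subsetneq u_{a',t'}(z)\ \Longrightarrow\ f(X_{a,t})>f(X_{a',t'}).\tag{7}$$

Choose any light array $z'$ satisfying (7), if there is one. Two arrays satisfying (7) cannot produce crossing pairs. So if $z$ is light, Lemma 12 shows that $z'$ differs from it in at most $4nb$ entries. This step costs $O((k/j)n\tau)=O(mp)$ evaluations.

**Step 4: verification.** For every singleton entry of $z'$, ask whether the node minus the indicated descendant meets the cluster. A negative answer *settles* the pair. By Lemma 11(2), all batches together cost $O(m)$. A batch whose true array is light is left with at most $5nb$ unsettled pairs.

**Step 5: the remaining pairs.** Descend from the unsettled pairs one level at a time. On each level, use one application of Lemma 11(2) to ask about all $b$ children of each of the live pairs reached.

To bound the cost of Step 5, let $\gamma$ be the sum of $|z_{a,c}|-1$ over all entries of all batches. This is the increase in the number of live pairs during the descent, so the values of $\gamma$ sum to at most $m$ over all stages.

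The light batches leave $O(m/b)$ unsettled pairs. At most $\gamma/(nb)$ batches are not light, and they contain at most $\gamma b$ pairs. Step 5 therefore follows $O(m/b+\gamma b)$ live pairs on each level, and costs $O(pm+pj\gamma)$.

As $j\le p$, a whole stage costs $O(pm+pj\gamma)$. Over the $\lambda/p$ stages this is
$$O(m\lambda+mpj)=O(m\log m/\log\log w).$$

Finally, run this procedure for each pair listed by Corollary 10, aborting any run that exceeds the bound or cannot proceed. One run finds the proper clusters, and adding the idle attributes as singletons gives $\mathcal S_0$. Return the partition of size $k$ with the highest reward among the outputs. Since $\log\log w=O(\log\log m)$, the cost of Corollary 10 is also within the bound. The statement about $\max_kQ(m,k)$ follows from $w\ge\log m$ and the lower bound at $k=\lfloor m/2\rfloor$. ∎

## 6 Discussion and Conclusion

For a given $k$, the $O(m^2)$ evaluations of [1] can be reduced to $O(m\log m/\log\log\log m)$ under the same monotonicity assumption, and no deterministic algorithm improves on this in the worst case. Monotonic rewards are thus strictly harder than exact counts, for which $O(m)$ queries suffice [3]. They are strictly easier than yes/no questions, of which $\Omega(m\log m)$ are needed to identify a partition into pairs.

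The optimal algorithm is of theoretical interest only. Its savings appear for extremely large $m$, and it finds both the test sets and the arrays $z'$ by exhaustive search. Corollary 10 followed by the matching procedure in the proof of Lemma 11 gives a polynomial-time algorithm with $O(m\log m)$ evaluations. Both algorithms treat one value of $k$, whereas the algorithm of [1] produces a grouping for every $k$ in one run. Both also need exact monotonicity, which classifier accuracy satisfies at best approximately.

Our adversary chooses the reward in response to the queries. The lower bound therefore does not cover randomised algorithms facing a reward fixed in advance, and we leave their complexity open.
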